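\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\phi}{\varphi}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\R}{\mathbb R}
\newcommand{\iO}{\int_\Omega}
\newcommand{\dt}{\partial_t}
\newcommand{\dn}{\partial_{\boldsymbol n}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\Tm}{T_{\max}}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}\ }

\begin{document}

\title{Critical mass and chemotactic collapse for a\\ Cahn--Hilliard--Keller--Segel model with regular potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
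\maketitle

\begin{abstract}
\noindent
We study a Cahn--Hilliard--Keller--Segel model of tumor growth, controlled by a bounded nonnegative nutrient supply. The usual logarithmic potential is replaced by a regular one: a coercive polynomial of degree at least four (growth rate $\alpha=0$), or a polynomial plus a positive multiple of $\cosh(\alpha s)$.
In every smooth bounded planar domain, with or without viscosity and in the absence of quadratic degradation, we determine the critical nutrient mass. It equals $4\pi$ for $\alpha\le1/2$, equals $\pi/(\alpha(1-\alpha))$ for $1/2<\alpha<1$, and is infinite for $\alpha\ge1$. Solutions exist as long as the mass stays below this value. For every larger mass there are smooth data that blow up in finite time under all controls obeying a given bound.
In three dimensions, the viscous system without degradation has radial blow-up solutions of every mass in a ball when $\alpha<1$. The nonviscous system has blow-up solutions in every smooth bounded three-dimensional domain for all $\alpha$ below an absolute constant $\alpha_1>1$, even with a small quadratic logistic degradation. Thus coercivity of the free energy does not prevent collapse in three dimensions.

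\medskip\noindent{\bf Keywords:} Cahn--Hilliard equation, Keller--Segel equation, chemotaxis, finite-time blow-up, critical mass, tumor growth.

\medskip\noindent{\bf AMS (MOS) Subject Classification:} 35B44, 35B33, 35K55, 35Q92, 92C17.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded domain with smooth boundary $\Gamma$ and outward normal derivative $\dn$. We are concerned with the formation of singularities in the problem
\begin{alignat}{2}
&\dt\phi-\Delta\mu+m\phi=\gamma(\phi,\sigma)&&\quad\text{in }\Omega\times(0,T),\label{e1}\\
&\tau\dt\phi-\Delta\phi+F'(\phi)-\sigma=\mu&&\quad\text{in }\Omega\times(0,T),\label{e2}\\
&\dt\sigma-\Delta\sigma+\div(\sigma\nabla\phi)=\kappa_0\sigma-\kappa\sigma^2+u&&\quad\text{in }\Omega\times(0,T),\label{e3}\\
&\dn\phi=\dn\mu=\dn\sigma=0&&\quad\text{on }\Gamma\times(0,T),\label{e4}\\
&\phi(0)=\phi_0,\quad\sigma(0)=\sigma_0&&\quad\text{in }\Omega.\label{e5}
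\end{alignat}
The phase field $\phi$ distinguishes tumor from healthy tissue, $\mu$ is its chemical potential, and $\sigma$ is the concentration of a nutrient. The coefficient $\tau\ge0$ is a viscosity, $\gamma(\phi,\sigma)-m\phi$ is a mass source, and $F$ is typically a double-well potential. The nutrient drifts up the gradient of $\phi$, grows logistically, and is supplied at the rate $u$. The free energy is
\begin{equation}\label{energy}
\cF(\phi,\sigma):=\iO\Big(\frac12|\nabla\phi|^2+F(\phi)-\sigma\phi\Big)+H(\sigma),\qquad H(\sigma):=\iO(\sigma\ln\sigma-\sigma+1).
\end{equation}

The nonviscous model was analyzed by Rocca, Schimperna and Signori \cite{RSS}. Gilardi, Signori and Sprekels \cite{GSS} added the viscosity and the control, and treated the resulting optimal control problem for $d=2$. Both works use two safeguards against chemotactic collapse: logistic degradation, and a singular potential confining $\phi$ to $[-1,1]$. Lasarzik, Rocca and Schimperna \cite{LRS} dispense with the first in a class of very weak solutions. They regard the second as nearly unavoidable, because it makes \eqref{energy} coercive. For the same reason, Giorgini, He and Wu \cite{GHW} approximate the singular potential by regular ones of exponential growth. Polynomial potentials, which are the most common choice in Cahn--Hilliard theory, are mentioned in \cite{GSS} as admissible for well-posedness in the planar logistic case.

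To our knowledge, no solution of the model has been shown to collapse. We therefore ask how strongly the potential must confine $\phi$ to prevent collapse, and whether coercivity is the right criterion. For a potential growing like $e^{\alpha|s|}$, with $\alpha=0$ for polynomials, our answer for $d=2$ and $\kappa=0$ is the critical mass
\begin{equation}\label{Mc}
M_c(\alpha):=\begin{cases}4\pi&\text{if }0\le\alpha\le\frac12,\\[1mm]
\dfrac{\pi}{\alpha(1-\alpha)}&\text{if }\frac12<\alpha<1,\\[3mm]
+\infty&\text{if }\alpha\ge1.\end{cases}
\end{equation}
This is also the mass at which $\cF$ loses coercivity. In the middle range, $F'(\phi)$ is not a lower-order term: it concentrates together with the nutrient and screens part of its attraction. For $d=3$ the coercivity criterion fails. We construct nonviscous solutions that blow up for some $\alpha>1$, also for small $\kappa>0$.

The closest earlier results concern the classical Keller--Segel system. For its fully parabolic version, solutions of mass below $4\pi$ are global in planar domains \cite{NSY}, and \cite{HW} provides solutions that are unbounded in finite or infinite time. Finite-time blow-up was proved for radial solutions in \cite{HV,W13,BL}, and on circular sectors in \cite{FL}. For the parabolic--elliptic version in $\R^3$, self-similar blow-up profiles were found in \cite{HMV,BCKSV} and their finite-codimensional stability was proved in \cite{CZ}. Blow-up despite quadratic degradation is due to \cite{LWZ}.

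In the plane we follow Winkler's strategy \cite{W13} of bounding the negative energy by the dissipation, but we use no symmetry. Our main tool is a virial identity summed over all scales, in which the screening term can be absorbed into a square. It relies on the symmetrization device familiar from \cite{SS}, and it yields a logarithmic energy--dissipation inequality. A finite-length argument of \L ojasiewicz type keeps the solution in the region where this inequality holds. In three dimensions, the key observation is that there is a self-similar profile whose tail lies \emph{below} the singular steady state $2/|x|^2$. Along such a profile, $e^{\alpha\phi}$ is of lower order even for some $\alpha>1$.

\section{Statement of the problem and results}

We write $\|\cdot\|_q$ for the norm of $L^q$, $\|\cdot\|:=\|\cdot\|_2$, $V:=H^1(\Omega)$, and $v_\Omega$ for the mean value of $v$. The symbol $A$ stands for $-\Delta$ with homogeneous Neumann conditions. Functions on $\Omega$ are extended by zero when integrated over balls. We assume throughout that
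\begin{align}
&\tau,m,\kappa_0,\kappa\ge0,\quad\text{and $\gamma\in C^1(\R^2)$ is bounded together with its gradient};\label{h1}\\
&F(s)=P(s)+a\cosh(\alpha s)\quad\text{with a polynomial }P;\label{h2}\\
&\text{$u$ is measurable and $0\le u\le u_{\max}$ in $\Omega\times(0,\infty)$, for a given constant $u_{\max}$}.\label{h3}
\end{align}
In \eqref{h2}, either $a>0$ and $\alpha>0$, or $a=\alpha=0$ and $P$ has even degree at least $4$ and positive leading coefficient. The sign condition on $u$ keeps $\sigma$ nonnegative. We put
\[
Z:=W^{1,4}(\Omega)\times L^4(\Omega),\qquad Z_+:=\{(\phi,\sigma)\in Z:\ \sigma\ge0,\ \sigma\not\equiv0\}.
\]

\begin{proposition}\label{local}
For $(\phi_0,\sigma_0)\in Z_+$, problem \eqref{e1}--\eqref{e5} has a unique maximal solution with the following regularity: $(\phi,\sigma)\in C^0([0,\Tm);Z)$, and $\dt\phi$, $\dt\sigma$ and the space derivatives of $\phi,\mu,\sigma$ up to order two belong to $L^q_{\rm loc}(\Ob\times(0,\Tm))$ for all $q<\infty$. Moreover, $\sigma>0$ in $\Ob\times(0,\Tm)$. If $\Tm<\infty$, then both $\|(\phi,\sigma)\|_Z$ and $\|\phi\|_\infty+\|\sigma\|_\infty$ are unbounded as $t\nearrow\Tm$.
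\end{proposition}

If $\kappa=0$, the nutrient mass is the nondecreasing function $M$ determined by $M'=\kappa_0M+\iO u$ and $M(0)=\iO\sigma_0$. Here is our main result, with $M_c=M_c(\alpha)$ given by \eqref{Mc}.

\begin{theorem}\label{T2}
Let $d=2$, $\kappa=0$ and $\tau\ge0$.

\smallskip\noindent
{\rm(i)} If $M(T)<M_c$, then $\Tm>T$. In particular, all solutions are global if $\alpha\ge1$.

\smallskip\noindent
{\rm(ii)} Let $\alpha<1$. There is $\delta>0$, depending only on $\Omega$, such that for all $K>0$ and $R\in(0,1]$ there are $\Lambda,c_0>0$ with the following property. Suppose that $(\phi_0,\sigma_0)\in Z_+$ satisfies
\begin{equation}\label{data}
\iO\sigma_0<K,\qquad|(\phi_0)_\Omega|<K,\qquad\max_{x,y\in\Ob}\int_{B_{2R}(x)\cup B_{2R}(y)}\sigma_0<M_c+\frac\delta2,
\end{equation}
and $\cF(\phi_0,\sigma_0)<-\Lambda$. Then $\Tm\le\exp\big(c_0\,\cF(\phi_0,\sigma_0)\big)$ for every control satisfying \eqref{h3}.

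\smallskip\noindent
{\rm(iii)} Let $\alpha<1$ and $M_0>M_c$. For suitable $K$ and $R$ there are smooth data with $\sigma_0>0$ and $\iO\sigma_0=M_0$ that satisfy \eqref{data} and have arbitrarily negative energy.

\smallskip\noindent
Whenever $\Tm<\infty$, both $\max_{\Ob}\phi(t)$ and $H(\sigma(t))$ are unbounded from above.
\end{theorem}

The conditions in (ii) are open in $Z_+$, and the last one in \eqref{data} is automatic for masses below $M_c+\delta/2$. For such data, no control satisfying \eqref{h3} postpones the collapse beyond the stated time. In three dimensions we prove two results.

\begin{theorem}\label{T3rad}
Let $\Omega\subset\R^3$ be a ball, $\tau>0$, $\kappa=0$ and $\alpha<1$. For all $M_0,T>0$ there are smooth radial data with $\sigma_0>0$ and $\iO\sigma_0=M_0$ such that, for every radial control satisfying \eqref{h3}, $\Tm<T$ and $\sigma$ is unbounded.
\end{theorem}

\begin{theorem}\label{T3}
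There are absolute constants $\alpha_1>1$ and $\kappa_1>0$ with the following property. Let $d=3$, $\tau=0$, $\alpha<\alpha_1$ and $0\le\kappa\le\kappa_1$. Fix $x_0\in\Omega$ and a control satisfying \eqref{h3}. For every sufficiently small $T>0$ there are smooth data in $Z_+$ for which $\Tm=T$ and
\[
\lim_{t\nearrow T}\ \sup_{x\in\Omega}\Big|(T-t)\,\sigma(x,t)-U\Big(\frac{|x-x_0|}{\sqrt{T-t}}\Big)\Big|=0,
\]
where $U$ is a bounded positive function depending only on $\kappa$.
\end{theorem}

If $\alpha>1$, then \eqref{young} below, applied with $z=\alpha'\phi$ and $1<\alpha'<\alpha$, shows that $\cF$ controls $\|\phi\|_V^2+\iO F(\phi)+H(\sigma)$, whatever the mass. So Theorem~\ref{T3} includes coercive energies.

\begin{remark}
The proofs are unchanged if $\Delta\mu$ carries a constant positive mobility. Hence the model of \cite{GSS} with interface parameter $\epsilon$, sensitivity $\chi$, unit mobilities and constant logistic coefficients is covered, by passing to the unknowns $\chi\phi$, $\chi\mu/\epsilon$ and $\chi^2\sigma/\epsilon$. Its critical mass is $\epsilon\chi^{-2}M_c(\alpha/\chi)$. The conditions of Theorem~\ref{T3} become $\alpha<\alpha_1\chi$ and $\kappa\epsilon\le\kappa_1\chi^2$, so any given degradation rate is allowed for thin interfaces.

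We do not decide the case of mass exactly $M_c$, the optimal value of $\alpha_1$, or the viscous analogue of Theorem~\ref{T3}. The data we construct are not required to satisfy $|\phi_0|\le1$.
\end{remark}

Section~\ref{state} contains the basic estimates and the proof of Theorem~\ref{T2}(i). Planar blow-up is treated in Section~\ref{plane}, and the three-dimensional results in Section~\ref{space}.

We now collect some tools. We use Young's inequality
\begin{equation}\label{young}
sz\le s\ln s-s+e^z\qquad(s\ge0,\ z\in\R),
\end{equation}
and the fact that $\iO\vartheta(v)Av\ge0$ for bounded nondecreasing $\vartheta$. Let $d=2$. By the inequality of Chang and Yang \cite[Prop.~2.3]{CY},
\begin{equation}\label{MT}
\ln\iO e^v\le\frac1{8\pi}\|\nabla v\|^2+v_\Omega+c\qquad(v\in V).
\end{equation}
We set $G:=(1+A)^{-1}$ and $I(\sigma):=\iO\sigma\,G\sigma=\|G\sigma\|_V^2$, so that $\iO\sigma v\le I(\sigma)^{1/2}\|v\|_V$. Jensen's inequality gives $\iO\sigma v\le H(\sigma)+(\iO\sigma)\ln\iO e^v+c$. Taking $v=4\pi G\sigma/M$ and using \eqref{MT}, we obtain
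\begin{equation}\label{HLS}
I(\sigma)\le\frac M{2\pi}\big(H(\sigma)+c_K\big)\qquad\text{if }\sigma\ge0\text{ and }\iO\sigma\le M\le K.
\end{equation}
Near $\Gamma$, the kernel of $G$ is the fundamental solution plus its reflection plus a bounded function (see \cite{SS}). Hence
\begin{equation}\label{green}
0\le G(x,y)\le\frac1{2\pi}\ln\frac1{|x-y|}+\frac1{2\pi}\ln\frac1{|x-y|+\operatorname{dist}(x,\Gamma)}+c.
\end{equation}

The letter $c$ denotes a positive constant that may change at each occurrence. It depends only on $\Omega$, the structure of the system, $u_{\max}$ and the parameters fixed in the statement being proved. Numbered constants keep their values.

\section{The state system}\label{state}

\subsection{Local solutions}

Proposition~\ref{local} follows from semilinear theory \cite{He}, as we now recall. With $S:=\gamma(\phi,\sigma)-m\phi$ and $B:=A^2(1+\tau A)^{-1}$, equations \eqref{e1}--\eqref{e2} read
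\begin{equation}\label{abstract}
\dt\phi+B\phi=(1+\tau A)^{-1}\big(A(\sigma-F'(\phi))+S\big).
\end{equation}
If $\tau>0$, then $B-A/\tau$ is bounded and commutes with $A$. Let $0<h\le1$, $1<q\le r\le\infty$, $n:=d(1/q-1/r)$ and $i,j\in\{0,1\}$. We have the usual smoothing estimates
\begin{gather}
\|e^{-hA}v\|_r\le ch^{-n/2}\|v\|_q,\qquad\|e^{-hA}\div v\|_r\le ch^{-(1+n)/2}\|v\|_q,\label{heat}\\
\|\nabla^jA^i(1+\tau A)^{-1}e^{-hB}v\|_r\le c\|v\|_q\cdot\begin{cases}h^{-(2i+j+n)/4}&\text{if }\tau=0,\\h^{-(j+n)/2}&\text{if }\tau>0,\end{cases}\label{biheat}
\end{gather}
where $q<\infty$ in \eqref{biheat}. For $i=1$, estimate \eqref{biheat} extends to all $h>0$ with an exponentially decaying factor.

By these estimates, the Duhamel formulas for \eqref{abstract} and \eqref{e3} define a contraction for short times, both in $Z$ and in $W^{1,4}(\Omega)\times C^0(\Ob)$; all singularities are at most $h^{-7/8}$. This gives existence, uniqueness and continuous dependence in either space, and continuation while the $Z$-norm is bounded. The $Z$-norm is bounded if $\phi$ and $\sigma$ are. The same formulas make $\sigma$ and $\nabla\phi$ locally bounded for $t>0$. Maximal $L^q$ regularity, applied in turn to \eqref{abstract}, \eqref{e3} and again \eqref{abstract}, gives the stated regularity. Positivity follows from the strong maximum principle.

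\subsection{The energy inequality}

We call $(\phi,\sigma)$ \emph{$K$-admissible} if $\phi\in W^{2,q}(\Omega)$ for all $q<\infty$, $\dn\phi=0$, $\sigma\in C^1(\Ob)$, $\sigma>0$, $\iO\sigma\le K$ and $|\phi_\Omega|\le K$. For such a pair we set
\begin{equation}\label{fg}
f:=-\Delta\phi+F'(\phi)-\sigma,\qquad g:=\sqrt\sigma\,\nabla(\ln\sigma-\phi),\qquad L:=2+\|f\|+\|g\|.
\end{equation}

\begin{lemma}\label{mean}
For $K$-admissible pairs, $|f_\Omega|+\|F'(\phi)\|_1+\|\phi\|_3^3\le c\,(1+\|f-f_\Omega\|)$.
\end{lemma}

\begin{proof}
Testing the definition of $f$ by $\operatorname{sign}(\phi-k)$ gives
\begin{equation}\label{kato}
\iO(F'(\phi)-f_\Omega)\operatorname{sign}(\phi-k)\le K+\|f-f_\Omega\|_1\qquad(k\in\R).
\end{equation}
For large $|s|$ we have $sF'(s)>0$ and $|s|^3\le c|F'(s)|$. By the case $k=0$, it therefore suffices to bound $f_\Omega$.

Suppose that $f_\Omega$ is large and positive; the negative case is symmetric. Choose $k\ge2K$ large with $F'(k)=f_\Omega$. Then $F'(s)\ge F'(k)$ for $s\ge k$, and
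\[
F'(k)-F'(s)\ge F'(k)\,\frac{k-s}{4k}\qquad(s\le k).
\]
To check this, fix $s_0$ such that $F'$ is convex on $[s_0,\infty)$. For $s_0\le s\le k$ use convexity. For $-k\le s\le s_0$ use $F'(s)\le c$. For $s<-k$ use $-F'(s)\ge F'(|s|)/2\ge F'(k)|s|/(2k)$. Since $\iO(k-\phi)_+\ge|\Omega|k/2$, the left-hand side of \eqref{kato} is at least $|\Omega|f_\Omega/8$.
\end{proof}

\begin{lemma}\label{enlem}
Let $\kappa=0$, $T>0$, $\iO\sigma_0\le K$ and $|(\phi_0)_\Omega|\le K$. There are $K',c_1>0$ such that, for a.a.\ $t<\min\{T,\Tm\}$, the solution is $K'$-admissible and
\begin{equation}\label{enin}
\frac d{dt}\cF+c_1(L^2+D)\le\kappa_0\cF+c,\qquad D:=\|\nabla\mu\|^2+\tau\|\dt\phi\|^2+\|g\|^2.
\end{equation}
In particular, $\cF$ is bounded from above on this interval.
\end{lemma}

\begin{proof}
Integrating \eqref{e1} and \eqref{e3} over $\Omega$ gives $K'$. Since $f=\mu-\tau\dt\phi$, Lemma~\ref{mean} and Poincar\'e's inequality yield $L+\|\mu\|+\|\phi\|^3\le c(1+\sqrt D)$. We test the three equations by $\mu$, $\dt\phi$ and $\ln\sigma-\phi$, respectively, and find
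\[
\frac d{dt}\cF+D=\iO S\mu+\kappa_0\iO\sigma(\ln\sigma-\phi)+\iO u(\ln\sigma-\phi).
\]
The terms on the right are at most $c(1+D)^{2/3}$, $\kappa_0\cF+c$ and $u_{\max}(K'+\|\phi\|_1)$. The claim follows.
\end{proof}

\subsection{Global existence below the critical mass}

In this subsection $d=2$ and $\kappa=0$.

\begin{lemma}\label{cont}
If $\Tm<\infty$, then $H(\sigma)$ and $\max\phi$ are unbounded from above on $(0,\Tm)$.
\end{lemma}

\begin{proof}
Since $\cF\le c$, an upper bound for $\phi$ implies one for $H(\sigma)$. So assume that $H(\sigma)$ is bounded. By \eqref{HLS}, $\cF\ge\frac14\|\phi\|_V^2-c$. Thus \eqref{enin} bounds $\phi$ in $L^\infty(0,\Tm;V)$ and $L$ in $L^2(0,\Tm)$. By \eqref{MT}, $F'(\phi)$ is bounded in every $L^q(\Omega)$ with $q<\infty$. Testing \eqref{e3} by $\sigma$ gives
\[
\frac12\frac d{dt}\|\sigma\|^2+\|\nabla\sigma\|^2\le\frac12\|\sigma\|_3^3+c\,\|f-F'(\phi)\|\,\|\sigma\|\,\|\sigma\|_V+c\,(1+\|\sigma\|^2).
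\]
By \cite{BHN}, $\|\sigma\|_3^3\le\varepsilon\|\sigma\|_V^2\|\sigma\ln\sigma\|_1+c_\varepsilon\|\sigma\|_1$ for every $\varepsilon>0$. Gronwall's lemma then bounds $\|\sigma\|$. Near $\Tm$, estimate \eqref{biheat} now bounds $\phi$ in $W^{1,6}(\Omega)$. Hence $\sigma\nabla\phi$ is bounded in $L^{3/2}(\Omega)$, and \eqref{heat} bounds $\sigma$ in $L^4(\Omega)$. This contradicts Proposition~\ref{local}.
\end{proof}

The next lemma eliminates $\phi$ from the energy and explains formula \eqref{Mc}.

\begin{lemma}\label{reduce}
Let $\beta=1/2$, or let $1/2<\beta<1$ and $\beta\le\alpha$. If $\sigma\ge0$ and $\iO\sigma\le K$, then
\[
\cF(\phi,\sigma)\ge\frac{1-\beta}\beta\Big(H(\sigma)-2\beta(1-\beta)I(\sigma)\Big)-c.
\]
\end{lemma}

\begin{proof}
We split $\sigma\phi$ with the weights $2(1-\beta)$ and $2\beta-1$. First,
\[
2(1-\beta)\iO\sigma\phi\le\frac12\|\phi\|_V^2+2(1-\beta)^2I(\sigma).
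\]
As $F(s)\ge s^2/2-c$, this settles the case $\beta=1/2$. If $\beta>1/2$, then $F(s)\ge s^2/2+\frac a4e^{\beta s}-c$. Moreover, \eqref{young} with $z=\beta\phi+\ln(a/4)$ gives
\[
(2\beta-1)\iO\sigma\phi\le\frac{2\beta-1}\beta H(\sigma)+\frac a4\iO e^{\beta\phi}+c.
\]
Adding the two inequalities proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}{\rm(i)}]
If $M(T)<M_c$, we can choose $\beta$ as in Lemma~\ref{reduce} with $\beta(1-\beta)M(T)<\pi$. Together with \eqref{HLS} and $\cF\le c$, that lemma bounds $H(\sigma)$ up to the time $\min\{T,\Tm\}$. By Lemma~\ref{cont}, $\Tm>T$.
\end{proof}

\section{Blow-up in planar domains}\label{plane}

In this section $d=2$, $\kappa=0$, $\alpha<1$ and $\beta:=\max\{\alpha,1/2\}$, so that $M_c=\pi/(\beta(1-\beta))$. Let $C_\Omega$ be the norm of the embedding $W^{1,1}(\Omega)\subset L^2(\Omega)$. We fix $\delta:=\min\{1,1/(24C_\Omega^2)\}$.

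\subsection{A logarithmic energy--dissipation inequality}

\begin{proposition}\label{key}
Let $K>0$ and $R\in(0,1]$. There is $C_1$ such that $\cF(\phi,\sigma)\ge-C_1\ln L$ for every $K$-admissible pair satisfying
\begin{equation}\label{two}
\int_{B_R(x)\cup B_R(y)}\sigma\le M_c+\delta\qquad\text{for all }x,y\in\Ob.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{reduce}, it suffices to show that
\begin{equation}\label{goal}
\cG:=H(\sigma)-\frac{2\pi}{M_c}I(\sigma)\ge-c\ln L,
\end{equation}
and we may assume $\cG\le0$. In this proof $k$ is a generic exponent, subject to the same convention as $c$. Since $L\ge2$, constants can be absorbed into $L^k$.

\step{Step 1. The concentration scale}
Let $\lambda$ be the largest number in $(0,R]$ such that $\int_{B_\lambda(x)}\sigma\le M_c-\delta$ for all $x\in\Gamma$. For $x\in\Omega$, let $\sigma_x$ be the restriction of $\sigma$ to $B_{\lambda/2}(x)$, multiplied by $1/2$ if $\operatorname{dist}(x,\Gamma)>\lambda/2$. In either case $\sigma_x$ has mass at most $M_c-\delta$, by the choice of $\lambda$ or by \eqref{two}. From \eqref{green},
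\[
G\sigma(x)\le v(x)+c\ln\frac2\lambda,\qquad v(x):=\frac1\pi\int\ln\frac\lambda{2|x-y|}\,\sigma_x(y)\,dy.
\]
Put $M_1:=M_c-\delta/2$. As in \cite{BM}, Jensen's inequality gives
\[
e^{2\pi v(x)/M_1}\le1+c\int_{B_{\lambda/2}(x)}\Big(\frac\lambda{2|x-y|}\Big)^{2(M_c-\delta)/M_1}\sigma(y)\,dy.
\]
The exponent is less than $2$, so $\iO e^{2\pi v/M_1}\le c$. By \eqref{young}, $I(\sigma)\le\frac{M_1}{2\pi}H(\sigma)+c\ln(2/\lambda)$. Since $M_1<M_c$ and $\cG\le0$, we conclude that
\begin{equation}\label{rough}
H(\sigma)+I(\sigma)\le c\ln(2/\lambda).
\end{equation}
This proves \eqref{goal} if $\lambda=R$, or if $\lambda$ exceeds a fixed negative power of $L$. From now on $\lambda<R$, and we fix $x_0\in\Gamma$ with $\int_{B_\lambda(x_0)}\sigma=M_c-\delta$.

\step{Step 2. The screening density}
Set $\rho:=\frac{a\alpha}2e^{\alpha\phi}$ and $\rho^-:=\frac{a\alpha}2e^{-\alpha\phi}$. If $a=0$, all terms containing $\rho$ are omitted below. By Lemma~\ref{mean}, $\|\Delta\phi\|_1+\|\phi\|_1\le cL$, whence $\|\phi\|_q\le c_qL$ for all $q<\infty$. Testing
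\[
-\Delta\phi+\rho-\rho^-=\sigma+f-P'(\phi)
\]
by $-\rho^-$ gives $\|\rho^-\|\le L^k$, because $\rho\rho^-$ is constant and $\sigma\ge0$. Therefore
\begin{equation}\label{ell}
-\Delta\phi=\sigma-\rho+h,\qquad\|h\|+\|\rho\|_1\le L^k.
\end{equation}
We test \eqref{ell} by the indicator function of $\{\rho>\rho_0\}$, where $\rho_0:=1+\|h\|^2$, and also by $\phi$. This gives
\begin{equation}\label{rho}
\iO(\rho-\rho_0)_+\le K+\iO(h-\rho_0)_+\le K+1,\qquad\iO\rho\phi\le\frac14I(\sigma)+L^k.
\end{equation}
In particular, $H(\rho)\le L^k\ln(2/\lambda)$ by \eqref{rough}.

\step{Step 3. Estimates away from the core}
Let $\eta(x):=(|x-x_0|-\lambda)_+$. We claim that
\begin{equation}\label{outer}
\|\eta\sigma\|+\|\eta\rho\|\le L^k.
\end{equation}
We multiply the identity $4|\nabla\sqrt\sigma|^2+\sigma|\nabla\phi|^2=|g|^2+2\nabla\sigma\cdot\nabla\phi$ by $\eta^2$ and integrate. By \eqref{ell},
\[
\iO\eta^2\nabla\sigma\cdot\nabla\phi=\iO\eta^2\sigma(\sigma-\rho+h)-2\iO\eta\sigma\nabla\eta\cdot\nabla\phi.
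\]
Since $\rho\ge0$, we obtain $4\|\eta\nabla\sqrt\sigma\|^2\le3\|\eta\sigma\|^2+L^k$.

Take finitely many smooth functions $\zeta_j$, supported in balls of radius $R$ centered in $\Ob$, with $\sum\zeta_j^2=1$ on $\Ob$. By \eqref{two} and the choice of $x_0$, the mass of $\sigma$ on $\{\zeta_j\eta\ne0\}$ is at most $2\delta$. Hence
\[
\|\zeta_j\eta\sigma\|\le C_\Omega\|\zeta_j\eta\sigma\|_{W^{1,1}(\Omega)}\le2C_\Omega\sqrt{2\delta}\,\|\zeta_j\eta\nabla\sqrt\sigma\|+c.
\]
Squaring and summing yields $\|\eta\sigma\|^2\le12C_\Omega^2\delta\|\eta\sigma\|^2+L^k$, and the first term is absorbed by the choice of $\delta$. Next, testing \eqref{ell} by $\eta^2\rho$ and using $\nabla\rho=\alpha\rho\nabla\phi$, we get
\[
\|\eta\rho\|^2\le\|\eta\rho\|\,\|\eta(\sigma+h)\|+\alpha^{-1}\|\rho\|_1.
\]
This proves \eqref{outer}.

If $r:=|x-x_0|\ge2\lambda$, then $\eta\ge r/4$ on $B_{r/4}(x)$. For $s\le\min\{r/4,1/2\}$, splitting the integral at $|x-y|=s$ gives $G\sigma(x)\le L^kr^{-1}s^{1/2}+c\ln(1/s)$. Choosing $s$ as a small multiple of $r^2L^{-2k}$, we find
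\begin{equation}\label{point}
G\sigma(x)\le c\ln L+c\ln_+\frac1{|x-x_0|}\qquad\text{if }|x-x_0|\ge2\lambda.
\end{equation}

\step{Step 4. A virial identity over all scales}
Since $\Gamma$ is smooth, there is a conformal map $\Psi$ from the upper half disc $B_1^+$ onto a neighborhood of $x_0$ in $\Omega$, sending the diameter into $\Gamma$ and $0$ to $x_0$. The derivatives of $\Psi^{\pm1}$ up to order two, and the size of the neighborhood, are controlled uniformly in $x_0$.

In this step we pull all functions back by $\Psi$ and extend them evenly to $B_1$, keeping their names. With the Lipschitz weight $J:=|\Psi'|^2$, also extended evenly, we have in $B_1$
\[
-\Delta\phi=\xi+Jh,\qquad\xi:=J(\sigma-\rho),\qquad\sigma\nabla\phi=\nabla\sigma-\sqrt\sigma\,\tilde g,\qquad\|\tilde g\|\le cL.
\]
We set
\[
\mathfrak m(s):=\frac12\int_{B_s}J\sigma,\qquad q(s):=\int_{B_s}\xi.
\]
Thus $\mathfrak m(s)$ is the original nutrient mass in $\Psi(B_s^+)$.

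By \eqref{rho}, there is $r_1=L^{-k_1}$ such that $\int_{B_{r_1}}(\sigma+\rho)\le c$. We decompose
\[
\phi=\phi_1+w,\qquad\phi_1(y):=-\frac1{2\pi}\int_{B_{r_1}}\ln|y-z|\,\xi(z)\,dz.
\]
Then $-\Delta w=Jh$ in $B_{r_1}$ and $\|w\|_{L^2(B_{r_1})}\le cL$. By interior regularity and a cutoff, $\nabla w$ agrees on $B_{r_1/4}$ with a field of norm at most $L^k$ in $H^1_0(B_1)$.

Let $\lambda'$ be a fixed multiple of $\lambda$ such that $\Psi(B^+_{\lambda'})\supset\Omega\cap B_{2\lambda}(x_0)$. Then $|y|\le c\,\eta(y)$ for $|y|\ge\lambda'$. Let $r_0=L^{-k_0}\le r_1/4$, where $k_0$ will be chosen independently of $\lambda$. By Step~1 we may assume $\lambda'\le r_0^2$. For $r\in[\lambda',r_0]$, define
\[
\omega(y):=\int_r^{r_0}\mathbf 1_{\{|y|<s\}}\frac{ds}s,\qquad X(y):=\omega(y)\,y.
\]
We compute $\int\xi\,\nabla\phi\cdot X$ in two ways.

On the one hand, $X$ vanishes outside $B_{r_0}$, $|X|\le r_0$, and $|\div(JX)-2J\omega|\le c$. We integrate by parts and use $\alpha\le\beta$ and $r_0L\le1$:
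\begin{align}
\int\xi\,\nabla\phi\cdot X&=-\int\Big(\sigma-\frac\rho\alpha\Big)\div(JX)-\int J\sqrt\sigma\,\tilde g\cdot X\notag\\
&\ge-2\int J\omega\Big(\sigma-\frac\rho\beta\Big)-c=\int_r^{r_0}\Big(\frac{4(1-\beta)}\beta\,\mathfrak m-\frac2\beta\,q\Big)\frac{ds}s-c.\label{vir1}
\end{align}

On the other hand, for $|y|\ge|z|$ we have
\[
|X(y)-X(z)-\omega(y)(y-z)|\le|z|\ln(|y|/|z|)\le|y-z|.
\]
So $(X(y)-X(z))\cdot(y-z)/|y-z|^2$ differs from $\min\{\omega(y),\omega(z)\}$ by at most $1$. Symmetrizing, we obtain
\begin{align}
\int\xi\,\nabla\phi_1\cdot X&=-\frac1{4\pi}\int_{B_{r_1}}\int_{B_{r_1}}\frac{(X(y)-X(z))\cdot(y-z)}{|y-z|^2}\,\xi(y)\xi(z)\,dy\,dz\notag\\
&\le-\frac1{4\pi}\int_r^{r_0}q^2\,\frac{ds}s+c.\label{vir2}
\end{align}

It remains to bound $\int|\xi|\,|\nabla w|\,|X|$. By \eqref{outer}, the region $|y|\ge\lambda'$ contributes at most
\[
L^k\,\|\ln(r_0/|y|)\|_{L^4(B_{r_0})}\,\|\nabla w\|_{L^4(B_{r_0})}\le L^kr_0^{1/2}.
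\]
By \eqref{young} and the exponential integrability of $H^1$ functions, $B_{\lambda'}$ contributes at most
\[
\lambda'\ln(1/\lambda')\,L^k\big(1+H(\sigma)+H(\rho)\big)\le L^k\lambda'\ln^2(1/\lambda')\le L^kr_0^{1/2}.
\]
We fix $k_0$ so large that both contributions are at most $1$.

Now we combine \eqref{vir1} and \eqref{vir2}. The function $q$ is eliminated by completing the square: $q^2/(4\pi)-2q/\beta\ge-4\pi/\beta^2$. Since $4\pi/\beta^2=4(1-\beta)M_c/\beta$, the result is
\begin{equation}\label{dini}
\int_r^{r_0}\big(\mathfrak m(s)-M_c\big)\frac{ds}s\le c\qquad\text{for all }r\in[\lambda',r_0].
\end{equation}

\step{Step 5. Conclusion}
As $\mathfrak m$ is nondecreasing and $\lambda'\le r_0^2$, \eqref{dini} gives $\mathfrak m(\lambda')\le M_c+c/\ln(2/\lambda)$. Let $r$ be the smallest $s\in[\lambda',r_0]$ with $\mathfrak m(s)\ge M_c$, or $r:=r_0$ if there is none. Back in $\Omega$, let $\sigma_1$ be the restriction of $\sigma$ to $\Psi(B_r^+)$, and let $\sigma_2:=\sigma-\sigma_1$.

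The mass of $\sigma_1$ is at most $M_c+c/\ln(2/\lambda)$, and $H(\sigma_1)\le H(\sigma)+|\Omega|$. By \eqref{HLS} and \eqref{rough},
\[
I(\sigma_1)\le\frac{M_c}{2\pi}H(\sigma)+c.
\]
Moreover, \eqref{dini} implies $\int_r^{r_0}(\mathfrak m(s)-\mathfrak m(r))\,ds/s\le c$. By Fubini's theorem,
\[
\iO\sigma_2\ln_+\frac1{|x-x_0|}\le c+c\ln\frac1{r_0}\le c\ln L.
\]
Since $\sigma_2$ vanishes in $B_{2\lambda}(x_0)$, \eqref{point} yields $\iO\sigma_2\,G\sigma\le c\ln L$. Finally, $I(\sigma)\le I(\sigma_1)+2\iO\sigma_2\,G\sigma$, and \eqref{goal} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{T2}(ii) and (iii)}

\step{Proof of (ii)}
We apply Lemma~\ref{enlem} with $T=1$, and Proposition~\ref{key} with the resulting $K'$. Let $t^*\le\min\{1,\Tm\}$ be maximal such that $\cF<-\Lambda$ and \eqref{two} hold on $[0,t^*)$. On this interval $L\ge e^{-\cF/C_1}\ge e^{\Lambda/C_1}$. For large $\Lambda$, \eqref{enin} thus gives $\frac d{dt}\cF\le-\frac{c_1}2L^2$, and therefore
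\begin{equation}\label{length}
2t^*\le\int_0^{t^*}L\,dt\le\frac2{c_1}\int_0^{t^*}e^{\cF/C_1}\Big(-\frac{d\cF}{dt}\Big)dt\le\frac{2C_1}{c_1}\,e^{\cF(\phi_0,\sigma_0)/C_1}.
\end{equation}
Given $x,y\in\Ob$, let $0\le\zeta\le1$ equal $1$ on $B_R(x)\cup B_R(y)$, vanish outside the doubled balls, and satisfy $|\nabla\zeta|\le1/R$. Then
\[
\frac d{dt}\iO\zeta\sigma=-\iO\sqrt\sigma\,g\cdot\nabla\zeta+\iO\zeta(\kappa_0\sigma+u)\le cL.
\]
For large $\Lambda$, \eqref{data} and \eqref{length} show that $t^*<1$ and that \eqref{two} holds on $[0,t^*)$ with $3\delta/4$ in place of $\delta$. As $\cF$ decreases, maximality forces $t^*=\Tm$. After enlarging $\Lambda$, \eqref{length} gives the claim with $c_0=1/(2C_1)$.

\step{Proof of (iii)}
Choose $M_2$ with $M_c<M_2<\min\{M_0,M_c+\delta/4\}$, and fix $x_0\in\Gamma$. Let $\zeta\ge0$ be smooth, supported in $B_1$, and positive at $0$. For small $\lambda>0$ and $0<b<2/\beta$, put
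\[
\phi_0:=-\frac b2\ln\big(\lambda^2+|x-x_0|^2\big),\qquad\sigma_0:=\frac{M_0-M_2}{|\Omega|}+M_2\,\frac{\zeta((x-x_0)/\lambda)}{\iO\zeta((\,\cdot-x_0)/\lambda)}.
\]
Then \eqref{data} holds with $K$ and $R$ independent of $\lambda$. Since $\alpha b<2$, $\iO F(\phi_0)$ stays bounded as $\lambda\to0$. The arc $\Omega\cap\partial B_r(x_0)$ has length $\pi r+O(r^2)$, so
\[
\cF(\phi_0,\sigma_0)=\Big(\frac{\pi b^2}2-bM_2+2M_2\Big)\ln\frac1\lambda+O(1).
\]
At $b=2/\beta$ the bracket equals $-\frac{2(1-\beta)}\beta(M_2-M_c)<0$. We take $b$ close to $2/\beta$ and let $\lambda\to0$. The last assertion of the theorem is Lemma~\ref{cont}. \qed

\section{Blow-up in three dimensions}\label{space}

\subsection{Radial solutions of the viscous system}

\begin{proof}[Proof of Theorem~\ref{T3rad}]
Let $\Omega=B_R$. Adding a constant to $F$, we may assume $F\ge0$. Fix $\alpha'\in(\alpha,1)$, so that $F'\le\alpha'F+c$. We first show that
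\begin{equation}\label{radkey}
\cF\ge-cL\qquad\text{for radial $K$-admissible pairs.}
\end{equation}
Let $\mathfrak m(r)$, $\Phi(r)$ and $E(r)$ be the integrals over $B_r$ of $\sigma$, $F(\phi)$ and $|\nabla\phi|^2$, and let $Y:=\Phi-\mathfrak m$. Multiplying the definition of $f$ by $x\cdot\nabla\phi$ and integrating over $B_r$, we get
\begin{equation}\label{poh}
rY'-3Y=\frac{E+rE'}2+\int_{B_r}x\cdot\big(f\nabla\phi-\sqrt\sigma\,g\big)\ge\frac E4-c\,(r^2L^2+rL).
\end{equation}
By Lemma~\ref{mean}, there is a radius $s\in(R/2,R)$ at which $|\phi|+|F'(\phi)|\le cL$. There $F(\phi)\le cL^2$, so $Y'(s)\le cL^2$, and \eqref{poh} gives $Y(s)\le cL^2$. We divide \eqref{poh} by $r^4$ and integrate from $r$ to $s$. Since $E$ is nondecreasing,
\[
\Phi(r)+\frac{E(r)}{24}\le\mathfrak m(r)+crL\qquad\text{for }r\le r_0:=\min\{1/L,R/4\}.
\]
For these $r$, integrating the definition of $f$ over $B_r$ yields
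\[
\mathfrak m(r)\le4\pi r^2|\partial_r\phi|+\alpha'\Phi(r)+crL\le4\pi r^2|\partial_r\phi|+\alpha'\mathfrak m(r)+crL.
\]
Consequently, $\int_0^R\mathfrak m^2r^{-2}dr\le c\,(E(r_0)+r_0L^2+1/r_0)\le cL$. Now \eqref{radkey} follows from
\[
\iO\sigma\phi=\mathfrak m(R)\phi(R)-\int_0^R\mathfrak m\,\partial_r\phi\,dr\le\frac12\|\phi\|_V^2+cL.
\]

By uniqueness, radial data and controls give radial solutions. If the initial energy is sufficiently negative, \eqref{enin} and \eqref{radkey} imply $\frac d{dt}\cF\le-\cF^2/c$ on $(0,\min\{1,\Tm\})$. Hence $\Tm\le c/|\cF(\phi_0,\sigma_0)|$.

To find such data, take $b>3$ with $\alpha b<3$ and a radial cutoff $0\le\zeta\le1$ equal to $1$ on $B_1$. Let $\phi_0:=b\ln(1/\lambda)\,\zeta(x/\lambda)$. Let $\sigma_0$ be $M_0/(2|\Omega|)$ plus a rescaled smooth radial bump of mass $M_0/2$ supported in $B_\lambda$. Then $(\phi_0)_\Omega\to0$ and $\cF(\phi_0,\sigma_0)=\frac{M_0}2(3-b)\ln(1/\lambda)+O(1)\to-\infty$ as $\lambda\to0$.

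Finally, suppose that $\sigma$ is bounded. Then $\cF\ge\frac14\|\phi\|_V^2-c$, and \eqref{enin} makes $D$ integrable on $(0,\Tm)$. Since $\tau>0$, \eqref{e1} gives $\mu\in L^2(0,\Tm;H^2(\Omega))\subset L^1(0,\Tm;L^\infty(\Omega))$. The maximum principle for \eqref{e2} then bounds $\phi$, which contradicts Proposition~\ref{local}.
\end{proof}

\subsection{A self-similar profile with a thin tail}

We look for radial self-similar solutions of
\begin{equation}\label{PE}
\dt\sigma-\Delta\sigma+\div(\sigma\nabla\phi)=-\kappa\sigma^2,\qquad-\Delta\phi=\sigma\qquad\text{in }\R^3.
\end{equation}
With $\theta:=T-t$, the functions
\begin{equation}\label{ansatz}
\sigma_T:=\theta^{-1}U(|x|/\sqrt\theta),\qquad\phi_T:=\int_{|x|}^1N(r/\sqrt\theta)\,\frac{dr}r
\end{equation}
solve \eqref{PE} provided that
\begin{equation}\label{ode}
yN=\int_0^yUs^2\,ds,\qquad U'=\Big(\frac y2-\frac Ny\Big)U-\frac N{2y}+\frac Q{y^2},\qquad Q:=\kappa\int_0^yU^2s^2\,ds.
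\end{equation}
Since $y^2U=N+yN'$, these equations imply
\begin{equation}\label{odeN}
y^2N''=N(2-N)+\Big(\frac{y^3}2-yN\Big)N'+yQ.
\end{equation}

\begin{lemma}\label{profile}
There are $\kappa_1>0$ and $\ell\in(0,2)$ such that, for $0\le\kappa\le\kappa_1$, system \eqref{ode} has a solution on $[0,\infty)$ with $U>0$, $U+|N'|\le c/(1+y^2)$, and $N(y)\le\ell$ for large $y$.
\end{lemma}

\begin{proof}
We shoot with $b:=U(0)>0$. The integral form of \eqref{ode} gives a unique local solution, which depends continuously on $(b,\kappa)$.

\step{The case $\kappa=0$}
Here $N\equiv2$ solves \eqref{odeN}, so the zeros of $N-2$ are simple. Also, $U\le be^{y^2/4}$ as long as $U>0$. Let $\mathcal P$ be the open set of those $b$ for which $N-2$ has a second zero $z$ and $U>0$ on $[0,z]$. Note that $N'(z)<0$.

For $b\in\mathcal P$, we follow the solution beyond $z$ as long as $N'<0<U$. In this range $0<N<2$ and $U<2/y^2$, so the solution cannot cease to exist. We say that $b$ is of \emph{type I} if the range ends with $N'=0$, and of \emph{type II} if it ends with $U=0$. The two types exclude each other, because $y^2U=N+yN'$.

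As $b\to\infty$, the pair $(U/b,N)$, viewed as a function of $\tilde y=\sqrt b\,y$, converges locally to $(e^{v},-\tilde yv')$. Here $v$ is the radial solution of $-\Delta v=e^v$ in $\R^3$ with $v(0)=0$. It is classical that $-\tilde yv'$ oscillates infinitely often around $2$ (see \cite{JL}). So all large $b$ belong to $\mathcal P$ and are of type I. For $b=1$ we have $U\equiv1$ and $N=y^2/3$, so $1\notin\mathcal P$. Hence $\mathcal P$ has a component $(b_0,\infty)$ with $b_0\ge1$.

We claim that this component contains a point of type II. If $b$ is not of type II, then $(N-2)/y$ has a negative local minimum at some $y>z$. There $N'=(N-2)/y$ and $N''\ge0$, so \eqref{odeN} gives $(y^2/2-2N)(N-2)\ge0$. Thus $z^2<y^2\le4N<8$.

If the claim were false, the first two zeros would therefore stay bounded as $b\searrow b_0$. Along a subsequence they would converge to the first two zeros $z_*<z^*$ of $N-2$ for the parameter $b_0$, with $U\ge0$ on $[0,z^*]$. Since $U'<0$ at a zero of $U$, we have $U>0$ on $[0,z^*)$. If $U(z^*)=0$, then nearby parameters in $(b_0,\infty)$ are of type II. Otherwise $b_0\in\mathcal P$. Both cases are contradictory, which proves the claim.

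\step{Small $\kappa\ge0$}
Fix $[b_1,b_2]\subset\mathcal P$ with $b_1$ of type II and $b_2$ of type I. By compactness, there are $\kappa_1,h>0$ such that the following holds for $b\in[b_1,b_2]$ and $\kappa\le\kappa_1$. The second zero $z$ persists and is continuous in $(b,\kappa)$, we have $0<U\le c$ on $[0,z+h]$, and $N'\le-h$ on $[z,z+h]$. We define the two types as before.

At an endpoint of type I, \eqref{odeN} gives $N''>0$. At an endpoint of type II, the bound $Q\le\kappa yN\sup U$ gives $U'\le(N/y)(\kappa\sup U-1/2)<0$, if $\kappa_1$ is small. So both types are open conditions in $(b,\kappa)$, and $b_1,b_2$ keep their types for small $\kappa_1$.

By connectedness, for each $\kappa\le\kappa_1$ some $b\in[b_1,b_2]$ has neither type. The corresponding solution is global, with $N'<0$ and $0<U<2/y^2$ for $y>z$. Moreover, $N\le\ell:=2-h^2$ for $y\ge z+h$. Finally, $Q$ is bounded and $|N'|\le2/y$ for $y>z$. Thus \eqref{odeN} reads $(e^{-y^2/4}N')'=O(e^{-y^2/4}/y)$, and integrating from infinity gives $N'=O(y^{-2})$.
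\end{proof}

\subsection{Proof of Theorem~\ref{T3}}

We set $\alpha_1:=2/\ell>1$ and perturb the profile of Lemma~\ref{profile}. The scheme, a spectral splitting followed by Brouwer's theorem, is a standard one (cf.\ \cite{CZ}). The point is to show that the potential and the Cahn--Hilliard dynamics contribute only negligible terms.

Let $x_0=0$. Since $\alpha\ell<2$, we can fix $\alpha'>\alpha$ and $p\in(3/2,2)$ with $\alpha'\ell p<3$. We put $\nu:=3/(2p)\in(3/4,1)$ and, for functions on $\Omega$ or on $\R^3$,
\[
|v|_\theta:=\|v\|_p+\theta^\nu\|v\|_\infty.
\]
This norm increases with $\theta$, and $\|v\|_6\le\theta^{1/4-\nu}|v|_\theta$. If $\cN$ denotes the Newtonian potential in $\R^3$, then $\|\nabla\cN v\|_\infty\le c\,\theta^{1/2-\nu}|v|_\theta$.

\step{Step 1. The linearized problem}
Let $X:=L^p(\R^3)\cap C_0(\R^3)$, with the norm $|\cdot|_1$. We use the variables
\[
y=x/\sqrt\theta,\qquad s=-\ln\theta,\qquad W(y,s)=\theta^\nu v(x,t),
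\]
so that $\|W\|_X=|v|_\theta$. The linearization of \eqref{PE} at \eqref{ansatz},
\begin{equation}\label{lin}
\dt v-\Delta v+\div(v\nabla\phi_T+\sigma_T\nabla\cN v)+2\kappa\sigma_Tv=0,
\end{equation}
becomes $\partial_sW=\mathcal L_0W+\mathcal KW$, where
\[
\mathcal L_0:=\Delta-\frac y2\cdot\nabla-\nu,\qquad\mathcal KW:=\div\Big(WN\frac y{|y|^2}-U\nabla\cN W\Big)-2\kappa UW.
\]
We have $e^{s\mathcal L_0}W(y)=e^{-\nu s}\big(e^{(1-e^{-s})\Delta}W\big)(e^{-s/2}y)$. This is a strongly continuous contraction semigroup on $X$. For $s\le1$, the operator $e^{s\mathcal L_0}\div$ maps $L^p\cap L^\infty$ into $X$ with norm at most $cs^{-1/2}$. Duhamel's iteration therefore defines the semigroup $\mathcal S(s)$ of $\mathcal L_0+\mathcal K$, which has the same smoothing property.

On the unit ball of $X$, the functions $WNy/|y|^2$, $U\nabla\cN W$ and $UW$ are bounded in $L^p\cap L^\infty$ and have uniformly small tails. Hence $e^{s\mathcal L_0}\mathcal K$ is compact for $s>0$, and so is $\mathcal S(s)-e^{s\mathcal L_0}$. The essential growth bound of $\mathcal S$ is thus at most $0$.

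By the spectral theory of such semigroups \cite[Sect.~V.3]{EN}, each half plane $\{\operatorname{Re}z\ge\varepsilon\}$ with $\varepsilon>0$ contains only finitely many spectral points of the generator. They are eigenvalues of finite multiplicity. We fix $\varepsilon\in(0,(1-\nu)/2)$ different from the real parts of all eigenvalues. There is then a finite-rank projection $\Pi$ commuting with $\mathcal S$ such that
\begin{equation}\label{dich}
\|\mathcal S(s)(1-\Pi)\|\le ce^{\varepsilon's}\quad\text{for some }\varepsilon'<\varepsilon,
\end{equation}
while the generator $\mathcal L_+$ on $\Pi X$ has its spectrum in $\{\operatorname{Re}z>\varepsilon\}$. We choose a scalar product on $\Pi X$ for which $\mathcal L_+-\varepsilon$ is positive definite. By the smoothing property, $\Pi\div=e^{-\mathcal L_+}\Pi\,\mathcal S(1)\div$ is bounded. By density, there is a linear map $\mathcal E:\Pi X\to C_c^\infty(\R^3)$ with $\Pi\mathcal E=\mathrm{id}$.

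\step{Step 2. Data and a priori assumptions}
Let $0\le\zeta\le1$ be a smooth cutoff with compact support in $\Omega\cap B_1$, equal to $1$ on a ball $B_{2R}$. We write the solution of \eqref{e1}--\eqref{e5} as
\[
\sigma=\bar\sigma+w,\qquad\phi=\bar\phi+\psi,\qquad\bar\sigma:=\zeta\sigma_T,\qquad\bar\phi:=\zeta\phi_T.
\]
Note that $\dt\phi_T=\big(N(1/\sqrt\theta)-N(|x|/\sqrt\theta)\big)/(2\theta)$. Lemma~\ref{profile} therefore gives, for $\theta\le1$,
\begin{equation}\label{bars}
|\sigma_T|_\theta\le c\,\theta^{\nu-1},\qquad\|\nabla\bar\phi\|_\infty+\|\dt\bar\phi\|_p\le c\,\theta^{-1/2},\qquad|\bar\phi|\le\ell\ln_+\frac1{|x|+\sqrt\theta}+c.
\end{equation}
Outside $B_R$, $\sigma_T$ is bounded in $L^p\cap L^\infty$ and $\nabla\phi_T$ is bounded, uniformly in $\theta$.

Let $W$ correspond to $v:=\zeta w$ as in Step~1, and set $\xi(s):=\theta^\varepsilon\,\Pi W(s)$. Let $\eta\in(0,1)$ be small. For $\xi_0\in\Pi X$ with $|\xi_0|\le\eta$, we take the data
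\[
w_0(x):=T^{-\nu-\varepsilon}(\mathcal E\xi_0)(x/\sqrt T),\qquad\psi_0:=A^{-1}w_0,
\]
where $A^{-1}v:=\int_0^\infty Ae^{-hA^2}v\,dh$ is the mean-free solution of $A\psi=v-v_\Omega$. For small $T$ we have $\zeta w_0=w_0$, so $\xi$ starts at $\xi_0$. Also $\sigma_0\ge0$, because $U>0$ and $\nu+\varepsilon<1$.

We consider the solution for as long as
\begin{equation}\label{boot}
|w|_\theta\le\theta^{-\varepsilon},\qquad\|\psi\|_\infty\le1,\qquad|\xi|\le2\eta.
\end{equation}
By Proposition~\ref{local}, it cannot cease to exist before $T$ while \eqref{boot} holds. Below, $o(1)$ denotes quantities that tend to $0$ as $T\to0$, uniformly in $t$ and $\xi_0$.

\step{Step 3. Estimates of $\psi$}
By \eqref{abstract}, $\dt\psi+A^2\psi=A(w+z_1)+z_2$, where
\[
z_1:=\bar\sigma+\Delta\bar\phi-F'(\phi),\qquad z_2:=S-\dt\bar\phi.
\]
Here the thin tail enters. By \eqref{bars}, $|F'(\phi)|\le c(|x|+\sqrt\theta)^{-\alpha'\ell}$. Since $\alpha'\ell p<3$ and $\bar\sigma+\Delta\bar\phi$ is bounded, we get
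\[
|z_1|_\theta\le c,\qquad\|z_2\|_p\le c\,\theta^{-1/2}.
\]
Extending $w$ by $w_0$ for $t<0$, we have $\psi=\psi_1+\psi_2$ with
\[
\psi_1(t):=\int_0^\infty Ae^{-hA^2}w(t-h)\,dh,\qquad\psi_2(t):=\int_0^te^{-hA^2}(Az_1+z_2)(t-h)\,dh.
\]
By \eqref{biheat}, for $q>3/2$ close to $3/2$,
\begin{equation}\label{psi0}
\|\psi\|_\infty\le c\|w_0\|_q+c\int_0^Th^{-1/2-\nu/2-\varepsilon}\,dh=o(1).
\end{equation}
Using \eqref{biheat} with the exponents $6$ and $p$, we also have
\begin{equation}\label{ker}
\|\nabla Ae^{-hA^2}v\|_\infty\le c\min\big\{h^{-7/8}\|v\|_6,\ h^{-3/4-\nu/2}\|v\|_p\big\}.
\end{equation}
We split the integrals containing $w$ and $z_1$ at $h=\theta^2$. The term $z_2$ contributes to $\nabla\psi_2$ at most $c\int_0^\infty h^{-1/4-\nu/2}(\theta+h)^{-1/2}dh=c\,\theta^{1/4-\nu/2}$. Altogether,
\begin{equation}\label{psi1}
\|\nabla\psi_1\|_\infty\le c\,\theta^{1/2-\nu-\varepsilon},\qquad\|\nabla\psi_2\|_\infty\le c\,\theta^{1/2-\nu}.
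\end{equation}

\step{Step 4. The equation for $w$}
We define the \emph{size} of a source $q_0+\div q_1$ as $\theta|q_0|_\theta+\theta^{1/2}|q_1|_\theta$. This is the sum of the $L^p\cap L^\infty$ norms of its two components in the variables of Step~1. We call a source \emph{negligible} if its size is $o(1)\theta^{-\varepsilon}$. By \eqref{heat}, the Duhamel integral of a negligible source has $|\cdot|_\theta$-norm $o(1)\theta^{-\varepsilon}$, since
\[
\int_0^\infty\big((\theta+h)^{-1}+h^{-1/2}(\theta+h)^{-1/2}\big)(\theta+h)^{-\varepsilon}\,dh=c\,\theta^{-\varepsilon}.
\]
Subtracting the equations for $\sigma$ and $\bar\sigma$, we find
\begin{equation}\label{weq}
\dt w-\Delta w=-\div(w\nabla\bar\phi+\bar\sigma\nabla\psi)-2\kappa\bar\sigma w+\mathcal R.
\end{equation}
The remainder $\mathcal R$ consists of three parts:
\begin{itemize}
\item $-\div(w\nabla\psi)-\kappa w^2$, of size at most $c\,\theta^{1-\nu-2\varepsilon}$;
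\item $\kappa_0\sigma+u$, of size at most $c\,\theta^\nu$;
\item cutoff errors $q_0+\div q_1$ with $q_0,q_1$ bounded.
\end{itemize}
So $\mathcal R$ is negligible. The other terms on the right of \eqref{weq} have size at most $c\,\theta^{-\varepsilon}$. Their parts outside $B_R$ are negligible, and so is the commutator $2\div(w\nabla\zeta)-w\Delta\zeta$. Hence $(1-\zeta)w$ solves the Neumann heat equation with zero initial value and a negligible source, and
\begin{equation}\label{wout}
|(1-\zeta)w|_\theta=o(1)\,\theta^{-\varepsilon}.
\end{equation}

We also need the time regularity
\begin{equation}\label{hold}
\|w(t)-w(t-h)\|_6\le c\,(h/\theta)^{1/4}\,\theta^{1/4-\nu-\varepsilon}\qquad(0<h\le\theta).
\end{equation}
It follows from Duhamel's formula for \eqref{weq}, started at $\max\{0,t-2\theta\}$, together with \eqref{heat} and the bound $\|(e^{-hA}-1)e^{-h'A}v\|_6\le c(h/h')^{1/4}\|v\|_6$. If the starting time is $0$, then $T\le3\theta$, and we use $T\|\Delta w_0\|_6\le cT^{1/4-\nu-\varepsilon}$.

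\step{Step 5. The phase field follows the nutrient}
We claim that
\begin{equation}\label{slave}
\|\nabla\psi-\nabla\cN(\zeta w)\|_{L^\infty(B_R)}=o(1)\,\theta^{1/2-\nu-\varepsilon}.
\end{equation}
Indeed,
\[
\psi_1(t)-A^{-1}w(t)=\int_0^\infty Ae^{-hA^2}\big(w(t-h)-w(t)\big)\,dh.
\]
We split this integral at $h=\theta^{3/2}$ and use \eqref{ker} and \eqref{hold}:
\[
\|\nabla(\psi_1-A^{-1}w)\|_\infty\le c\,\theta^{9/16-\nu-\varepsilon}+c\,\theta^{\frac34(1/2-\nu)-\varepsilon}.
\]
Next, $A^{-1}w-\cN(\zeta w)$ has the constant Laplacian $w_\Omega$ in $B_{2R}$, and its $L^p$ norm there is at most $c\|w\|_p$. So its gradient is bounded by $c\,\theta^{-\varepsilon}$ in $B_R$. As $\nu>1/2$, these bounds and the one for $\nabla\psi_2$ in \eqref{psi1} prove \eqref{slave}.

Now multiply \eqref{weq} by $\zeta$. By \eqref{slave}, \eqref{bars} and Step~4, the function $v=\zeta w$ solves \eqref{lin} in $\R^3$ up to a negligible source.

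\step{Step 6. Conclusion}
By variation of constants, \eqref{dich} and the smoothing property,
\[
\|(1-\Pi)W\|_X\le(c\eta+o(1))\,\theta^{-\varepsilon},\qquad\frac{d\xi}{ds}=(\mathcal L_+-\varepsilon)\xi+o(1).
\]
We fix first $\eta$ and then $T$ small. In view of \eqref{wout} and \eqref{psi0}, the first two bounds in \eqref{boot} then hold with an extra factor $1/2$. Moreover, $|\xi|$ increases at a definite rate whenever $\eta/2\le|\xi|\le2\eta$.

Suppose that, for every $\xi_0$ in the closed ball of radius $\eta$, $|\xi|$ reaches the value $\eta$ at some time $t<T$. By transversality and continuous dependence, the first such time depends continuously on $\xi_0$. The value of $\xi$ at that time would define a retraction of the ball onto its boundary, contradicting Brouwer's theorem.

Hence, for some $\xi_0$, the solution exists on $[0,T)$ and satisfies \eqref{boot} there. Then
\[
\theta\,\|\sigma-\sigma_T\|_{L^\infty(\Omega)}\le\theta^{1-\nu-\varepsilon}+c\,\theta\to0\qquad\text{as }t\nearrow T.
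\]
In particular $\Tm=T$, and the theorem is proved. \qed

\end{document}
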